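# The Price of Optimal Projections in Ternary Floating-Point Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating-point constraint solvers cut a program into ternary constraints and filter them one at a time. Optimal direct projections are known for each arithmetic operation, but they do not compose. We ask how large a ternary system must be for propagation, without labeling, to find the exact range of a monotone program. Any rewriting and any redundant constraints are allowed, provided that all variables have the program's format, of precision $p$. For every $\varepsilon>0$ we exhibit a monotone program with a constant number of inputs and operations that needs $\Omega(p^{1/3-\varepsilon})$ variables. This holds for arbitrary ternary relations, arbitrary correct filters, multi-interval domains and unlimited iteration. For monotone interval filters given by algebraic tests of bounded complexity, a constant-size program with one input needs $\Omega(p/\log p)$ constraints, and $O(p)$ suffice. Conversely, in the IEEE 754 interchange formats, every finite-valued monotone function with a fixed number of inputs and polynomial-size circuits has a polynomial-size program on which one pass of direct projections is exact. No complexity assumption is used.

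## 1 Introduction

Bagnara, Bagnara, Biselli, Chiari and Gori [3] give filtering algorithms for the ternary constraints arising from IEEE 754 addition, subtraction, multiplication and division. Their direct projections return the tightest interval for the result of one operation. For a sequence of operations the result can be too wide, because dependencies between variables are forgotten. Four remedies are available within the same framework:

1. use stronger filters, ideally the optimal ones called for in [3];
2. replace intervals by multi-intervals, or by other descriptions of the values of a single variable;
3. apply the filters repeatedly, until nothing changes;
4. rewrite the program, or add auxiliary variables and redundant constraints.

We show that there are programs of constant size for which the four remedies together give optimal bounds only if the system grows as a power of the precision. These programs are monotone, so their exact range on a box is found by running them on two corners. The obstacle therefore lies in the ternary decomposition itself. We also show that polynomial growth is enough for all such programs, even if only the fourth remedy is used.

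### 1.1 From Propagation to Counting

Let an input box grow. The set of values that propagation leaves to a variable grows with it, and it cannot gain more elements than there are floating-point numbers. If the box sweeps through the format in small steps, then all the variables together gain few values during a typical short stretch.

On such a stretch, the whole system has a short description. We construct monotone programs whose behavior on a typical stretch takes $\Omega(p)$ bits to describe. A small system cannot follow them.

### 1.2 Related Work

#### 1.2.1 Floating-Point Filters

Filtering by maximum ULP [4], optimal inverse projections for addition [7] and the computation of normal factors [1] strengthen the treatment of a single operation. Theorem 1 applies to every correct filter of this kind. Filters that inspect a whole expression to exploit its monotonicity [2] lie outside the ternary framework.

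#### 1.2.2 Expressiveness of Interval Analysis

Hertling [9] proved a limit on the order of convergence of range enclosures in real interval arithmetic. In floating-point arithmetic exactness is attainable: Hwang, Lee, Park, Park and Saad [11] show that arbitrary floating-point functions can be simulated by straight-line programs with exact interval semantics. Since their theorem covers all functions, counting forces exponential size in the worst case. We study the size needed for functions that already have short programs.

#### 1.2.3 Decompositions and Monotone Circuits

The closest lower bounds are those of Bessiere, Katsirelos, Narodytska and Walsh [6]. They relate decompositions of global constraints to monotone Boolean circuits, and rule out a polynomial decomposition of domain consistency for AllDifferent. Their examples have a growing number of variables, and their translation costs a polynomial in the domain size. Here the number of inputs is fixed and the domain size exceeds $2^p$.

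Monotone real circuits [14] allow large domains, but they are acyclic and carry one number on each wire. They do not model unlimited iteration or multi-intervals. Hrubeš and Pudlák [10] reduce the fan-in of such circuits at polynomial cost, using arbitrary monotone gates on real numbers. Our upper bound is a counterpart that uses standard operations and no extra precision. Its treatment of negation adapts Berkowitz's idea for slice functions [5]. Our lower bounds count the behaviors of a function on small parts of its domain, in the tradition of Nečiporuk [13].

### 1.3 Contribution

All results concern propagation without labeling, with auxiliary variables in the same format as the program.

1. For each power of two $r\ge4$, a monotone program with $r$ inputs and $O(r)$ operations needs $\Omega(p^{1/3-1/r})$ variables, whatever ternary relations and correct filters are used (Theorem 1).
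2. With monotone algebraic interval filters, a constant-size monotone program with one input needs $\Omega(p/\log p)$ constraints (Theorem 2). This is tight up to the factor $\log p$ (Theorem 3).
3. A finite-valued monotone function with a fixed number $r$ of inputs and a Boolean circuit of size $t$ has a program of size $p^{O(r)}(t+p)$ whose direct projections are exact. The program uses the four arithmetic operations, minimum and maximum (Theorem 4).
4. Consequently, every monotone polynomial-time interval filter for a fixed number of finite-valued variables can be reproduced by polynomially many redundant constraints (Corollary 1).

Both lower bounds hold on average: smaller systems miss the optimal bound on nearly half of our test boxes.

### 1.4 Plan of the Paper

Section 2 fixes the model, and Section 3 gives the counting tools. Section 4 proves the lower bounds and Section 5 the upper bounds. Section 6 discusses their scope. One proof is deferred to Appendix A.

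## 2 Preliminaries

We write $[k]=\{0,\dots,k-1\}$ and $\operatorname{dig}_j(y)=\lfloor y/2^j\rfloor \bmod 2$. Vectors are ordered componentwise, and *monotone* means nondecreasing.

Let $\mathbb F$ be a binary IEEE 754 format [12] with precision $p$ and maximum exponent $e_{\max}$. We assume that $p$ is sufficiently large and that
$$2p\le e_{\max}\le p^4 .$$
These inequalities hold for all binary interchange formats of at least 32 bits, which the standard defines for arbitrarily large widths. Counting special values, $|\mathbb F|\le e_{\max}2^{p+2}$. Intervals are sets of floating-point numbers, ordered as in [3], with $-0$ preceding $+0$.

**Definition 1 (Ternary systems.)** A *ternary system* is a finite set of variables ranging over $\mathbb F$, together with a finite set of constraints. A constraint is an arbitrary relation on at most three variables. The variables include inputs $x_1,\dots,x_r$ and an output $z$.

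Let $D$ be an interval. The system *captures* $f\colon D^r\to\mathbb F$ if, for every $u\in D^r$, it has a solution with $x=u$ and $z=f(u)$.

Constants and sets of possible rounding modes are absorbed into the relations. The three-address code of any straight-line program for $f$ captures $f$, and still does after redundant constraints are added.

**Definition 2 (Propagation.)** A *state* $A$ assigns a set $A_v\subseteq\mathbb F$ to each variable $v$. States are ordered by inclusion. A *correct filter* for a constraint shrinks the sets of its variables without losing any tuple of the relation that lies in their product.

The *initial state* of a box $[\ell,u]\subseteq D^r$ assigns $[\ell_i,u_i]$ to $x_i$, and $\mathbb F$ to every other variable. For monotone $f$, propagation is *tight* on the box if some finite sequence of filter applications, starting from this state, leaves $z$ no value greater than $f(u)$.

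Tightness asks only for the upper half of an optimal direct projection.

A state is *arc consistent* if every value of every variable extends, for each constraint on that variable, to a tuple of the relation lying within the state. Unions of arc consistent states are arc consistent. Hence every state contains a greatest arc consistent state.

**Proposition 1 (Limit of correct filtering.)** *Let a system capture a monotone $f$, and fix $\ell$. Let $A(u)$ be the greatest arc consistent state contained in the initial state of $[\ell,u]$. Then $A(u)$ is monotone in $u$ and contains every solution with inputs in the box. If propagation with correct filters is tight on the box, then $f(u)$ is the largest non-NaN member of $A_z(u)$.*

*Proof.* The initial state grows with $u$, and a solution is an arc consistent state made of singletons. This gives the first two claims. If a state contains $A(u)$, then so does its image under a correct filter, since each affected value of $A(u)$ belongs to a tuple that must be retained. Thus $A_z(u)$ survives propagation, and it contains $f(u)$. ∎

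## 3 Windows and Sketches

**Definition 3 (Chains of windows.)** A *window* is a set of $P$ *test points* in $D^r$ with a least element, its *bottom*, and a greatest element, its *top*. A *chain* is a sequence of $N$ windows in which each top is at most the next bottom.

Given a monotone map $u\mapsto A(u)$ into states, the *growth* of a window is
$$\sum_v\bigl|A_v(\text{top})\setminus A_v(\text{bottom})\bigr| .$$

**Proposition 2 (Most windows have small growth.)** *Let $\eta>0$. If there are $s$ variables, at most $\eta N$ windows of a chain have growth exceeding $s|\mathbb F|/(\eta N)$.*

*Proof.* Along the chain, each value enters the set of each variable at most once. The growths therefore sum to at most $s|\mathbb F|$. ∎

Each window will carry a *pattern* in $\{0,1\}^P$ that describes the function on its test points. To a window of small growth we will attach a *sketch*, which describes the constraint system there.

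**Proposition 3 (Few sketches give poor guesses.)** *Let $0<\eta<1/2$ and $e^{-\eta^2P}\le\eta$. Suppose that:*

- *every pattern in $\{0,1\}^P$ occurs in equally many of the $N$ windows;*
- *all but $\eta N$ windows have a sketch, and there are at most $2^{\eta^2P}$ distinct sketches;*
- *each sketch determines a guess in $\{0,1\}^P$.*

*Then at least a fraction $1/2-2\eta$ of all test points lie in a sketched window and are guessed wrongly.*

*Proof.* By Hoeffding's inequality, at most a fraction $e^{-2\eta^2P}$ of the patterns lie within Hamming distance $(1/2-\eta)P$ of a given guess. Over all guesses, this fraction is at most $2^{\eta^2P}e^{-2\eta^2P}\le\eta$. So at least $(1-2\eta)N$ windows have a sketch and more than $(1/2-\eta)P$ wrong entries. Finally, $(1-2\eta)(1/2-\eta)\ge1/2-2\eta$. ∎

## 4 Lower Bounds for Propagation

### 4.1 Arbitrary Constraints and Filters

Fix $r=2^\rho\ge4$. Put
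$$n=p-\rho-2,\qquad E=e_{\max}-\rho-2,\qquad D=\mathbb F\cap[1,2^E).$$
Let $L=2^\lambda$ be the largest power of two with $L^r\le p/2$. Then $L^r>p/2^{r+1}$ and, for large $p$, $L^r+\lambda\le n-1$.

**Definition 4 (The program $f_r$.)** On input $x\in D^r$, compute
$$
\begin{aligned}
e&=\lfloor\log_2\max_i x_i\rfloor, & \delta&=2^{e-n+1}, & y_i&=\lfloor x_i/\delta\rfloor,\\
\sigma&=\sum_{i=1}^r y_i, & \kappa&=\sum_{i=1}^r (y_i\bmod L)L^{i-1}, & \beta&=\operatorname{dig}_{\lambda+\rho+\kappa}(\sigma),
\end{aligned}
$$
and return $f_r(x)=\delta\,(\sigma+2r+1+\beta)$.

The program adds its inputs in fixed point. It then adds one digit of the sum, selected by the low digits of the inputs.

**Proposition 4.** *The function $f_r$ is monotone. It is computed by $O(r)$ IEEE 754 operations, each of which is exact and has at most two operands.*

*Proof.* We use the arithmetic operations, `maxNum`, `logB`, `scaleB` and rounding down to an integer. Remainders are computed as $y-L\lfloor y/L\rfloor$.

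Since $y_i<2^n$ and $r2^n=2^{p-2}$, all integers involved have magnitude at most $2^{p-1}$. Every multiplication or division is by a power of two. None underflows, because $\delta\ge2^{1-n}$, $x_i/\delta\ge2^{n-E}$ and $\lambda+\rho+\kappa\le p$. The result is at most $2^{E-n}2^{p-1}<2^{e_{\max}}$. Hence all operations are exact.

Now let $x\le x'$. Suppose first that $e=e'$. Either $y=y'$, and the results agree, or $\sigma'\ge\sigma+1\ge\sigma+\beta$. Suppose instead that $e<e'$. Then $\delta'\ge2\delta$, and
$$f_r(x)\le\sum_i x_i+(2r+2)\delta\le\sum_i x_i'+(r+1)\delta'\le\delta'(\sigma'+2r+1)\le f_r(x').\qquad∎$$

For each $e\in[E]$ and each multiple $M$ of $L$ with $2^{n-1}\le M<2^n$, form the window of points
$$u(a)=\delta\,(M+a_1,\dots,M+a_r),\qquad a\in[L]^r,$$
where $\delta=2^{e-n+1}$. Ordered by $(e,M)$, these windows form a chain with $P=L^r$ and $N=E2^{n-1}/L$. The *test boxes* are the boxes $[(1,\dots,1),u(a)]$.

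Write $|a|=\sum_i a_i$. At $u(a)$ we have $\sigma=rM+|a|$, with $|a|<rL=2^{\lambda+\rho}$. Therefore
$$f_r(u(a))=\delta\bigl(rM+2r+1+|a|+\beta(a)\bigr),\qquad \beta(a)=\operatorname{dig}_{\kappa(a)}(M/L),\tag{1}$$
where $\kappa(a)=\sum_i a_iL^{i-1}$ runs once through $[P]$. The pattern $\beta$ of the window thus consists of the $P$ lowest digits of $M/L$. Since $P\le n-1-\lambda$, all patterns occur equally often.

**Theorem 1.** *For every power of two $r\ge4$ and every $\varepsilon>0$, there is $c>0$ such that the following holds for large $p$. Let a ternary system over $\mathbb F$ capture $f_r$ and have at most $c\,p^{1/3-1/r}$ variables. Then, with any correct filters, propagation fails to be tight on at least a fraction $1/2-\varepsilon$ of the test boxes.*

*Proof.* We may assume $\varepsilon<1/2$. Let $\eta=\varepsilon/2$, and let $s$ be the number of variables.

Replace all constraints on the same set of variables by their intersection. The solutions do not change, and the old filters remain correct. Let $A(u)$ be as in Proposition 1, with $\ell=(1,\dots,1)$.

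Since $E\ge e_{\max}/2$, we have $|\mathbb F|/N\le64rL$. By Proposition 2, all but $\eta N$ windows have growth at most $64rLs/\eta$. Fix such a window.

*The sketch.* Partition each set $A_v(\text{top})$ into *classes*. The set $A_v(\text{bottom})$, which is nonempty, is the *old* class. Each remaining value forms a *new* class by itself. Classes of different variables are regarded as different, so there are at most
$$\Lambda=s+64rLs/\eta$$
classes in all. Number them arbitrarily. The sketch records:

1. the variable of each class, and whether the class is old;
2. for each new class $\{y\}$ of an input $x_i$, a label, namely the least $j\in[L]$ with $y\le\delta(M+j)$;
3. for each class of $z$, a label, namely the least $j\in[rL]$ such that no member exceeds $\delta(rM+2r+1+j)$, or $\infty$ if there is no such $j$;
4. every set consisting of one class for each variable of some constraint, such that the product of these classes meets the relation.

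Each set in item 4 has at most three elements and determines its constraint. So item 4 has at most $2^{\Lambda^3}$ possible values. Items 1–3 have $2^{O(\Lambda\log\Lambda)}$ possible values. Since $L\le p^{1/r}$, we have $\Lambda=O(c\,p^{1/3})$. For small enough $c$, there are thus at most $2^{\eta^2P}$ sketches.

*The sketch determines the surviving classes.* Fix $a\in[L]^r$. Call a set $U$ of classes *closed* if:

- it contains every old class;
- it contains no new class of any $x_i$ with label greater than $a_i$;
- for every new class in $U$ and every constraint on its variable, some set recorded for that constraint contains the class and is contained in $U$.

Whether $U$ is closed depends only on $a$ and the sketch.

The state $A(u(a))$ lies between $A(\text{bottom})$ and $A(\text{top})$, so it is a union of classes that includes the old ones. It is arc consistent and respects the input bounds, so these classes form a closed set.

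Conversely, consider the state formed by the classes of a closed set. It lies within the initial state of the test box, by the second condition. Its old values extend to tuples within $A(\text{bottom})$. Its new values extend to tuples by the third condition, because new classes are singletons. So this state is arc consistent, and is contained in $A(u(a))$.

It follows that $A(u(a))$ consists of exactly the classes in the largest closed set.

*The guess.* Guess $0$ at $a$ if every class of $z$ in the largest closed set has label at most $|a|$, and guess $1$ otherwise. If propagation is tight on the test box of $u(a)$, this guess equals $\beta(a)$, by Proposition 1 and (1). Proposition 3 completes the proof. ∎

The same proof gives $\Omega(p^{1/k-1/r})$ variables for constraints of any fixed arity $k$ with $2\le k<r$. Only the count in item 4 changes.

### 4.2 Algebraic Interval Filters

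Practical filters compare simple expressions in the interval endpoints. Their sketches are much shorter, and one input is enough for a stronger bound.

In this subsection the set of each variable is an interval, possibly empty, together with a flag for NaN. The *kind* of a floating-point number records its sign and whether it is zero, infinite, even or odd. The *kind* of a set records its flag, whether its interval is empty, and the kinds of its endpoints.

The *data* of three sets are 18 real numbers: the six endpoints, their predecessors and their successors. Missing or infinite entries are replaced by $0$.

**Definition 5 (Algebraic filters.)** A correct filter on such sets is *monotone* if it preserves inclusion. It is *$C$-algebraic* if, for each choice of kinds, there are at most $C$ real polynomials of degree at most $C$ whose signs on the data determine whether the filter leaves the sets unchanged. The polynomials may depend on the constraint and on the format.

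**Example 1.** The direct projection of an arithmetic operation intersects the interval of the result with the hull of the image of the operands. It is therefore monotone.

The ends of that hull are special values or rounded results at corners. Comparing an endpoint with a rounded result amounts to comparing the exact result with that endpoint, a neighbor, a midpoint or the overflow threshold. Parity settles ties. After denominators are cleared, these are polynomial tests of bounded degree. So these filters are $C$-algebraic for an absolute constant $C$.

The real inequalities from which [3] derives its inverse projections have the same form. Monotonicity is a separate hypothesis, which we do not verify for the inverse tables of [3]. Theorem 1 needs neither property.

**Definition 6 (The program $g$.)** Let $n=p-5$, and let $L=2^\lambda$ be the largest power of two not exceeding $p/2$. Let $D=\mathbb F\cap[2^{p-1},2^{p-1}+2^n)$, which is a set of consecutive integers. For $x\in D$, put
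$$g(x)=x+\operatorname{dig}_{\lambda+(x\bmod L)}(x).$$

As in Proposition 4, $g$ is computed by a constant number of exact operations. It is monotone because $g(x)\le x+1\le g(x+1)$.

We use Warren's theorem [16], in the form given in [8]: if $q\ge k$, then $q$ real polynomials of degree at most $C$ in $k$ unknowns take at most $(8eCq/k)^k$ sign vectors in $\{-,0,+\}^q$.

**Theorem 2.** *For all $C$ and $\varepsilon>0$, there is $c>0$ such that the following holds for large $p$. Let a ternary system over $\mathbb F$ capture $g$ and have at most $c\,p/\log p$ constraints, each with one monotone $C$-algebraic filter. Then propagation fails to be tight on $[2^{p-1},u]$ for at least a fraction $1/2-\varepsilon$ of the values $u\in D$.*

A constraint with several filters is counted once for each of them.

*Proof.* Assume $\varepsilon<1/2$ and let $\eta=\varepsilon/2$. Let there be $m\ge1$ constraints. After unused variables are discarded, there are $s\le3m+2$ variables.

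Apply the filters to the initial state of $[2^{p-1},u]$ until none changes it, and call the result $B(u)$. By monotonicity, any common fixpoint contained in the initial state is contained in every state reached from it. Hence $B(u)$ is the greatest such fixpoint. It is monotone in $u$, and no sequence of applications removes any of its values. By correctness, it contains every solution with input in the box.

*Windows.* For each multiple $M\in D$ of $L$, take the window $\{M+a: a\in[L]\}$. Its pattern is
$$\beta(a)=g(M+a)-(M+a)=\operatorname{dig}_a(M/L).$$
Here $P=L>p/4$ and $N=2^n/L$. All patterns occur equally often, since $L+\lambda\le n$. By Proposition 2, all but $\eta N$ windows have growth at most
$$\Lambda=\lceil 2^7s\,e_{\max}L/\eta\rceil=p^{O(1)}.$$

In such a window, guess $0$ at $a$ if the upper endpoint of $B_z(M+a)$ is at most $M+a$, and guess $1$ otherwise. The guess is right wherever propagation is tight. It remains to find a short sketch that determines it.

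*The sketch.* For each endpoint of a nonempty interval of $B(\text{top})$, its *run* consists of the floating-point numbers at most $\Lambda+2$ positions away from it. Throughout the window, the corresponding endpoint stays within $\Lambda$ positions whenever it exists. So that endpoint and its neighbors lie in the run.

Since $\Lambda=p^{O(1)}$, a run contains at most one irregular place: a change of spacing, the pair of zeros, or an infinity. Its finite members have the form
$$\alpha+j\delta,\qquad 0\le j\le4\Lambda+8,$$
where $\alpha$ is the least of them and $\delta$ is their least positive spacing.

The *shape* of a run lists the kind of each member and, for finite members, the index $j$, by position relative to the center. It is determined by the position and nature of the irregular place and the kind of the center. There are therefore $O(\Lambda)$ shapes.

The sketch records:

1. which intervals of $B(\text{top})$ are empty, and the shapes of all runs;
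2. for each variable, the signs of all differences $(\alpha'+j'\delta')-(\alpha+j\delta)$ between its upper and lower runs, for $0\le j,j'\le4\Lambda+8$;
3. for each constraint, the signs of its polynomials, for all kinds and under all substitutions that replace each datum by $0$ or by some $\alpha+j\delta$ of the corresponding run, with $j$ in the same range;
4. the number $\min(\zeta-M,\Lambda+L+1)$, where $\zeta$ is the upper endpoint of $B_z(\text{top})$.

For each variable or constraint, items 2 and 3 give the sign vector of $\Lambda^{O(1)}$ polynomials of bounded degree in at most twelve unknowns $\alpha,\delta$. These polynomials do not depend on the window. By Warren's theorem, each such vector has $\Lambda^{O(1)}$ possible values. Item 4 is an integer between $0$ and $\Lambda+L+1$. So there are $2^{O(m\log p)}$ sketches, which is at most $2^{\eta^2P}$ for small enough $c$.

*Equal sketches give equal guesses.* Let the windows at $M$ and $M'$ have the same sketch. If item 4 equals $\Lambda+L+1$, the upper endpoint of $z$ lies above the window at all its test points. Both guesses then consist of ones.

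Otherwise, fix $a$. Build a state $B'$ from $B(M+a)$ by moving each endpoint to the same position in the corresponding run of the second window. Keep the NaN flags and the empty intervals.

By items 1 and 2, nonempty intervals remain nonempty, and all kinds are preserved. By item 3, every filter leaves $B'$ unchanged. The input interval in $B(M+a)$ is exactly $[2^{p-1},M+a]$, since each of its values belongs to a solution. Hence the input interval in $B'$ is $[2^{p-1},M'+a]$. It follows that $B'\subseteq B(M'+a)$.

By item 4, the upper endpoint of $z$ has moved by exactly $M'-M$. So a guess of $1$ at $a$ in the first window forces a guess of $1$ in the second. By symmetry the guesses agree, and Proposition 3 applies. ∎

**Example 2.** The fraction $1/2$ cannot be raised. The constraints $z=x+b$ and $0\le b\le1$ capture $g$ and give the upper bound $u+1$. This bound is tight for exactly half of the values of $u$. By Theorem 2, systems with $o(p/\log p)$ monotone $C$-algebraic filters have no better asymptotic success rate.

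## 5 Programs with Optimal Direct Projections

In this section all values are finite, and the two zeros are identified.

Call a straight-line program *increasing* if each instruction is a monotone function of its non-constant operands. One forward pass of direct projections is exact on such a program. Indeed, by induction, the interval of each variable has as endpoints its values at the two extreme corners of the box.

An *integer program* is a straight-line program on nonnegative integers whose instructions are $a+b$ and $\lfloor a/2\rfloor$, with constants allowed as operands.

**Proposition 5.** *An integer program whose values never exceed $2^{p-2}$ is simulated by an increasing floating-point program at most four times as long, using addition and multiplication under round-to-nearest.*

*Proof.* The additions are exact. To obtain $\lfloor a/2\rfloor$, multiply $a$ by $1/2$ and then add, in turn, $-1/4$, $Q$ and $-Q$, where $Q=3\cdot2^{p-2}$. The first two steps are exact. The exact result of the third lies between $2^{p-1}$ and $2^p$, where the spacing is $1$. It is at distance $1/4$ from $Q+\lfloor a/2\rfloor$, so it rounds to that integer. The last step is exact. ∎

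### 5.1 Boolean Functions on Top of a Sum

Integer programs compute only monotone functions. However, any Boolean function of integers becomes monotone once the sum of its arguments is added to it. The next result computes this sum efficiently. Boolean circuits have binary AND and OR gates, NOT gates and constants.

**Proposition 6.** *Let $h\colon[2^n]^d\to\{0,1\}$ have a circuit with $t$ gates, and let $S=y_1+\dots+y_d$. Then $S+h(y)$ has an integer program with $O(t+dn)$ instructions and values at most $2d2^n+1$.*

*Proof.* For one argument $y$, write $y^{(j)}=\lfloor y/2^j\rfloor$ and $b_j=\operatorname{dig}_j(y)$. With $O(n)$ instructions, compute all the numbers $y^{(j)}$ and
$$c_j=\bigl\lfloor (y^{(j)}+1)/2\bigr\rfloor=y^{(j)}-y^{(j+1)},\qquad \pi_j=\sum_{i<j}c_i=y-y^{(j)}.$$
Then
$$y+b_j=\pi_j+2c_j,\qquad y+(1-b_j)=\pi_j+2y^{(j+1)}+1.$$
Add the sum of the other arguments. All $d$ such sums are obtained from prefix and suffix sums with $O(d)$ instructions. We now have $S+b$ for every input digit and every negated input digit $b$.

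Push the negations of the circuit to its inputs, at most doubling its size. Simulate the remaining gates by
$$S+(a\wedge b)=\Bigl\lfloor\frac{(S+a)+(S+b)}2\Bigr\rfloor,\qquad S+(a\vee b)=\Bigl\lfloor\frac{(S+a)+(S+b)+1}2\Bigr\rfloor .$$
The bound on the values follows from $S+1\le d2^n$. ∎

**Example 3.** Consider $y+(y\bmod2)$ for integers $y\in[3,6]$. Bounding the two terms separately gives $[3,7]$. The construction rewrites the expression as $2\lfloor(y+1)/2\rfloor$, and direct projections give the exact interval $[4,6]$.

**Theorem 3.** *The function $g$ is computed by $O(p)$ floating-point additions and multiplications on which one forward pass of direct projections returns $[g(\ell),g(u)]$, for every $[\ell,u]\subseteq D$.*

*Proof.* Put $y=x-2^{p-1}\in[2^n]$, where $n=p-5$. Then
$$g(x)=2^{p-1}+y+\operatorname{dig}_{\lambda+(y\bmod L)}(y).$$
The last term is computed by a multiplexer with $O(p)$ gates. Apply Proposition 6 with $d=1$, and then Proposition 5. ∎

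### 5.2 Removing the Sum

If $h$ is monotone in an argument $y$, then $y$ can be removed from the sum, one digit at a time. In Algorithm 1, the other arguments of $h$ are suppressed.

> **Algorithm 1** Removal of one argument from the sum.
>
> **Require:** $h$ is Boolean and monotone in $y\in[2^n]$. The number $R$ is a sum of other arguments. The integer program $\Pi(y)$ computes $R+y+h(y)$. For each $j\in[n]$, the integer program $\Pi_j(q)$ computes $R+q+h\bigl((2q+1)2^j\bigr)$ for $q\in[2^{n-j-1}]$.
>
> **Ensure:** $H_n=R+h(y)$.
>
> 1. $y^{(0)}:=y$; $H_0:=\Pi(y)$;
> 2. **for** $j=0,\dots,n-1$ **do**
> 3. $\quad y^{(j+1)}:=\lfloor y^{(j)}/2\rfloor$;
> 4. $\quad H_{j+1}:=\bigl\lfloor\bigl(H_j+\Pi_j(y^{(j+1)})+y^{(j+1)}+2R+2\bigr)/4\bigr\rfloor$.

**Proposition 7.** *Algorithm 1 maintains $H_j=R+y^{(j)}+h(y)$. In particular, its postcondition holds.*

*Proof.* The claim holds for $j=0$. Assume it for $j$, and put
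$$b=\operatorname{dig}_j(y),\qquad \mu=(2y^{(j+1)}+1)2^j .$$
If $b=0$, then $y<\mu$ and $h(y)\le h(\mu)$. If $b=1$, then $y\ge\mu$ and $h(y)\ge h(\mu)$. In both cases, $h(y)$ is the majority of the three bits $b$, $h(y)$ and $h(\mu)$.

Since $y^{(j)}=2y^{(j+1)}+b$, the numerator in line 4 equals
$$4\bigl(R+y^{(j+1)}\bigr)+b+h(y)+h(\mu)+2 .$$
Dividing by four and rounding down gives $R+y^{(j+1)}$ plus that majority. Finally, $y^{(n)}=0$. ∎

**Proposition 8.** *Let $\varphi\colon[2^n]^r\to[2^n]$ be monotone and have a circuit with $t$ gates. Then $\varphi$ has an integer program with $O\bigl((n+1)^{r+1}(t+rn)\bigr)$ instructions and values at most $4(r+1)2^n$.*

*Proof.* First let $h(y_0,\dots,y_r)$ be Boolean, with a circuit of $t'$ gates, and monotone in its last $k\le r$ arguments. We claim that $y_0+\dots+y_{r-k}+h$ has an integer program of length
$$T_k=O\bigl((n+1)^k(t'+rn)\bigr).$$

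For $k=0$, this is Proposition 6. For $k\ge1$, use Algorithm 1 with $y=y_{r-k+1}$ and $R=y_0+\dots+y_{r-k}$. Replacing $y$ by $(2q+1)2^j\bmod 2^n$ only rewires or fixes inputs of the circuit, and preserves monotonicity in the last $k-1$ arguments. So induction supplies $\Pi$ and all the $\Pi_j$. Thus $T_k\le(n+1)T_{k-1}+O(n+r)$, which proves the claim. The numerators in line 4 are at most $4(r+1)(2^n-1)+5$, within the stated bound.

Now compute $q_j=\lfloor\varphi(y)/2^j\rfloor$ for $j=n-1,\dots,0$, starting from $q_n=0$. Let $h_j(q,y)$ be $1$ if $\varphi(y)\ge(2q+1)2^j$, and $0$ otherwise. This function is monotone in $y_1,\dots,y_r$ and has a circuit with $t+O(n)$ gates. The claim, with $k=r$, gives a program for $q+h_j(q,y)$. Then
$$q_j=q_{j+1}+\bigl(q_{j+1}+h_j(q_{j+1},y)\bigr),$$
and $q_0=\varphi(y)$. ∎

### 5.3 Floating-Point Functions and Filters

**Theorem 4.** *Fix $r$. Let $D$ be an interval of finite floating-point numbers. Let $f\colon D^r\to\mathbb F$ be monotone and finite-valued, and be computed on encodings by a Boolean circuit with $t$ gates. Then $f$ has a program over $\mathbb F$ with*
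$$O\bigl((p\,e_{\max})^{r+1}(t+p)\bigr)$$
*instructions on which one forward pass of direct projections returns $[f(\ell),f(u)]$, for every box $[\ell,u]\subseteq D^r$. The instructions are the four arithmetic operations under round-to-nearest, minimum and maximum.*

The proof cuts the format into equally spaced segments, applies Proposition 8 to each combination of segments, and joins the results. It is given in Appendix A.

**Corollary 1.** *Fix $k$, and consider a constraint on $k$ finite-valued variables. Let $\Phi$ be a correct monotone interval filter for it, with a circuit of $t$ gates. One can add $O\bigl((p\,e_{\max})^{2k+1}(t+p)\bigr)$ redundant constraints, each an instruction as in Theorem 4 or a comparison, whose propagation prunes at least as much as one application of $\Phi$.*

*Proof.* Let $F_i(u,v)$ be the upper endpoint of the $i$th interval returned by $\Phi$ on the box $[-v,u]$. Let $G_i(u,v)$ be the negative of the lower endpoint. If the box or the result is empty, set both to $-f_{\max}$, where $f_{\max}$ is the largest finite number. These are monotone functions of $2k$ arguments.

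Add the instructions $v_i=0-x_i$, the programs of Theorem 4 for $F_i(x,v)$ and $G_i(x,v)$, and the comparisons
$$x_i\le F_i(x,v),\qquad 0-G_i(x,v)\le x_i .$$
A correct filter does not change a box consisting of a single solution. So every solution satisfies these comparisons, and they are redundant.

On a box $[\ell,u]$, direct projections bound the two programs above by $F_i(u,-\ell)$ and $G_i(u,-\ell)$. The comparisons then impose the bounds computed by $\Phi$. If $\Phi$ returns an empty box, they impose both $x_i\le-f_{\max}$ and $x_i\ge f_{\max}$, which also gives an empty box. ∎

## 6 Discussion and Conclusion

For finite-valued monotone programs of constant size, the worst-case price of an optimal direct projection lies between two powers of $p$. The direct projections of [3], with minimum and maximum, already achieve polynomial size. No improvement of ternary filters or of single-variable domains brings it down to $p^{o(1)}$. A solver that treats such a program as one constraint, and knows that it is monotone, needs only two evaluations.

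The lower bounds have three limitations.

First, some restriction on auxiliary formats is necessary. In the hidden-variable encoding [15], one wide variable holds the entire input tuple. Binary constraints link it to the $r$ inputs and to the output, and arc consistency is then exact.

Second, the bounds concern the range obtained by propagation alone. They do not limit labeling, or the refutation of one prescribed output value.

Third, the bounds are asymptotic and say little numerically about binary64. The hard programs are constructed for the purpose, and the loss they force is confined to the last few digits of the result.

Several questions remain. We do not know whether the exponent $1/3$ is best for arbitrary ternary constraints, or whether the factor $\log p$ between Theorems 2 and 3 can be removed. It would also be useful to know whether a standard operation, such as fused multiply-add, needs an unbounded number of ternary arithmetic constraints for an optimal direct projection.

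## A Proof of Theorem 4

Put $n=p-4-\lceil\log_2(r+1)\rceil$, so that $4(r+1)2^n\le2^{p-2}$. Group the finite numbers by sign and exponent, treating the subnormal range as one more exponent. Split each group into *segments*
$$\{c+j\delta: 0\le j\le J\},\qquad J<2^n,$$
of consecutive numbers with spacing $\delta$. Since $p-n$ is constant, $O(e_{\max})$ segments suffice. Segments used for inputs are intersected with $D$.

Fix nonempty input segments $I_1,\dots,I_r$ and an output segment $I_0$, with parameters $(c_i,\delta_i,J_i)$. We build an increasing program for a term $T(x)\le f(x)$, with equality whenever every $x_i\in I_i$ and $f(x)\in I_0$.

*Local coordinates.* For $1\le i\le r$, compute
$$\hat x_i=\min\bigl(\max(x_i,c_i),\,c_i+J_i\delta_i\bigr),\qquad y_i=(\hat x_i-c_i)/\delta_i .$$
These operations are exact and monotone, and $y_i\in[2^n]$.

Also compute the indicator $\chi_i$ of $x_i\ge c_i$. If $c_i=-f_{\max}$, it is the constant $1$. Otherwise, let $c_i^-$ be the largest floating-point number below $c_i$. Then, with exact operations,
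$$\chi_i=\frac{\min\bigl(\max(x_i,c_i^-),c_i\bigr)-c_i^-}{c_i-c_i^-}.$$

*The local function.* Let $\varphi(y)$ be the index of the member of $I_0$ nearest to $f(\hat x)$. Let $\psi(y)$ be the indicator of $f(\hat x)\ge c_0$. Extend both to $[2^n]^r$ by replacing each $y_i$ with $\min(y_i,J_i)$. Both functions are monotone.

Encodings have $O(p)$ bits, and consecutive numbers of one sign have consecutive encodings. Conversions between indices and encodings, and comparisons, therefore take $O(p)$ gates. So $\varphi$ and $\psi$ have circuits with $O(t+p)$ gates. By Propositions 8 and 5, they have increasing floating-point programs of length $O\bigl(p^{r+1}(t+p)\bigr)$.

*Joining the segments.* Put
$$\chi=\min(\psi,\chi_1,\dots,\chi_r),\qquad T=\min\bigl(c_0+\delta_0\varphi,\ (2\chi-1)f_{\max}\bigr).$$
These operations are again exact and monotone.

If $\chi=0$, then $T=-f_{\max}\le f(x)$. If $\chi=1$, then $\hat x\le x$ and $f(\hat x)\ge c_0$, so $T\le f(\hat x)\le f(x)$. If every $x_i\in I_i$ and $f(x)\in I_0$, then $\hat x=x$, $\chi=1$ and $T=f(x)$.

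Thus $f$ is the maximum of the terms $T$ over the $O(e_{\max}^{r+1})$ choices of segments. The resulting program is increasing and has the stated length. As observed at the start of Section 5, one forward pass of direct projections on it is exact. ∎
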